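# The Littlestone Dimension Is the Price of Joint Privacy in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that personalizes a service usually meets too many states to tabulate, so it learns within a class of policies. We determine what pure joint differential privacy (JDP) costs such an agent, for every policy class. Let $d$ be the VC (Natarajan) dimension of the class and $L$ its Littlestone dimension. Fix the horizon and the number of actions, and let $\varepsilon\le 0.69$. We prove that the optimal number of $\alpha$-suboptimal episodes is $\tilde\Theta(d/\alpha^2+L/(\varepsilon\alpha))$. For contextual bandits the optimal regret over $T$ episodes is $\tilde\Theta(\sqrt{dT}+L/\varepsilon)$, and for longer horizons we obtain $\tilde O(\sqrt{LT}+L/\varepsilon)$. The upper bounds hold even for classes in which no good policy can be published privately. Some restriction on $\varepsilon$ is necessary: threshold policies force linear regret for every $\varepsilon<\ln 2$, yet are learnable at a larger constant $\varepsilon$.

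## 1 Introduction

Interactive services learn from the people they serve. A system that tries a therapy on one patient will treat later patients differently, and those patients may infer something about the first. Vietri, Balle, Krishnamurthy and Wu [VBKW20] formalized protection against such inferences in episodic reinforcement learning (RL) as JDP under continual observation. For tabular problems they showed that the privacy parameter enters only lower-order terms of the PAC and regret bounds. They closed by asking for private algorithms beyond the tabular case.

Beyond that case a state may never be seen twice, and the agent must generalize. Later work has mostly treated linear or finite classes, and has kept the original design: compute a differentially private policy, then apply it to each user's own states. This is the billboard method [HHR+16]. JDP does not require that a useful policy be published, however. What it constrains is the actions that other users see.

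We therefore ask what JDP costs for an arbitrary policy class, and which property of the class sets the cost.

**Overview of our results.** Consider $T$ episodes with $A$ actions and horizon $H$. For any class with Natarajan dimension $d$ and Littlestone dimension $L$, we give an $\varepsilon$-JDP agent that is $\alpha$-optimal in all but
$$\tilde O\left(A^H\left(\frac{d}{\alpha^2}+\frac{L}{\varepsilon\alpha}\right)\right)$$
episodes. A second agent, `LazyCover`, has regret
$$\tilde O\left(\sqrt{AdT}+\frac{AL}{\varepsilon}\right)\ \text{ if } H=1,\qquad \tilde O\left(\sqrt{A^HLT}+\frac{A^HL}{\varepsilon}\right)\ \text{ in general.}$$
Exponential dependence on $H$ is unavoidable for general classes even without privacy [KAL16]. In the PAC bound it becomes polynomial when the Bellman rank is low.

For **every** class and every $\varepsilon\le\varepsilon_0<\ln2$, we prove the PAC and regret lower bounds
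$$\Omega\left(\min\left\{T,\ \frac d{\alpha^2}+\frac L{\varepsilon\alpha}\right\}\right)\qquad\text{and}\qquad\Omega\left(\min\left\{T,\ \sqrt{dT}+\frac L\varepsilon\right\}\right).$$
For fixed $A$ and $H$, this determines up to logarithms the PAC complexity of every class and the regret of every contextual bandit class. For $H\ge2$ the regret bound is minimax optimal among classes of Littlestone dimension $L$. We leave open whether its leading term can use $d$ instead. Our agents are not computationally efficient.

The main tool is an almost additive way to count the policies of a Littlestone class. It lets the agent treat the class as a finite set of size $T^{O(L)}$ and sample a policy one action at a time, without ever writing the policy down.

No billboard agent can match these bounds. Lines in $\mathbb F_p^2$ have $L=2$, but publishing an accurate hypothesis for them under pure privacy takes $\Omega(\log p)$ examples [FX15].

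### 1.1 Related Work

The tabular bounds of [VBKW20] were improved in [CZ22, QW23], and private linear contextual bandits are studied in [SS18, CLRS25]. For general function approximation, He and Zhou [HZ26] obtain regret of order $T^{3/5}$. For contextual bandits with a finite realizable reward class $\mathcal F$, Attias et al. [ALR+26] obtain $\tilde O(\sqrt{AT\log|\mathcal F|/\varepsilon})$ while also publishing their policies. Under JDP our bound makes this cost additive and needs neither finiteness nor realizability.

Luu [Luu26] determines the JDP regret of multi-armed bandits. We use his device of exploring with a hidden fraction of the users while the others follow a good incumbent. He also refutes the reduction from JDP to ordinary privacy in the lower bounds of [VBKW20]. Our lower bound does not use that reduction.

In supervised learning, finite Littlestone dimension characterizes approximately private learnability [ABL+22]; see [MY26] for nearly linear bounds. Under pure privacy it is necessary but not sufficient [FX15]. Under approximate joint privacy, realizable online prediction is possible with $\tilde O(L^2/\varepsilon^2)$ mistakes [KMM+23], or with a bound independent of $T$ [San26], and finite VC dimension suffices for i.i.d. users [NNSY23]. Our lower bound shows that this last statement fails for pure privacy.

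## 2 Preliminaries

### 2.1 Markov Decision Processes and Policy Classes

We consider a fixed-horizon Markov decision process (MDP) with a countable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, and horizon $H$. Rewards are nonnegative and scaled so that an episode's total lies in $[0,1]$.

As in [VBKW20], a *user* is a depth-$H$ tree giving the states and rewards that follow each action sequence. An MDP generates i.i.d. users. A *point* is a pair $(s,h)\in\mathcal S\times[H]$. With $K=A^H$, a user has $K$ paths and at most $K$ points.

A *policy* maps points to actions. More generally, a *rule* chooses actions deterministically from the history of the episode, and so picks one path of each user. We write $r(\sigma)$ for the total reward on the path of rule $\sigma$, and $\rho(\sigma)=\mathbb E\,r(\sigma)$.

Fix a class $\Pi$ of at least two policies and let $\rho^*=\sup_{\pi\in\Pi}\rho(\pi)$. Let $\rho_t$ be the expected reward of episode $t$ given the agent's memory at its start. Define
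$$\mathrm{Regret}(T)=\sum_{t\le T}(\rho^*-\rho_t),\qquad N_\alpha=\#\{t\le T:\rho^*-\rho_t>\alpha\}.$$

For a class of maps from states to actions, two dimensions matter.

- The *Natarajan dimension* is the largest number of states, each given two distinct actions, on which the class realizes every combination of those actions.
- The *Littlestone dimension* is the largest depth of a complete binary tree all of whose paths the class realizes. Each node carries a state, and its two edges carry distinct actions.

Let $d$ and $L$ be these dimensions for $\{\pi(\cdot,h):\pi\in\Pi\}$, maximized over $h$. Then $1\le d\le L\le\log_2|\Pi|$. We use two standard facts.

- The class $\Pi$ has at most $(mA^2)^{Hd}$ restrictions to any $m$ points [Nat89].
- Some deterministic online predictor makes at most $HL$ mistakes on every sequence of points labeled by a member of $\Pi$ [Lit88, DSBS15].

In the upper bounds we take $\varepsilon,\alpha\le1$. We may assume that $T$ is large and $L,1/\varepsilon,1/\alpha\le T$, since the bounds are trivial otherwise. Put
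$$W=KT,\quad \eta=W^{-40},\quad D=50Hd\ln W,\quad \Lambda=HL\ln(A/\eta),\quad\theta=\varepsilon/16 .$$
Thus $\Pi$ has at most $e^D$ restrictions to any $W^{30}$ points. The notation $\tilde O$ hides polynomials in $H$ and $\log W$, and $C$ is a sufficiently large absolute constant. We write $a=e^{\pm x}b$ for $e^{-x}b\le a\le e^xb$.

### 2.2 Privacy in RL

An agent $\mathcal M$ serves users $U=(u_1,\dots,u_T)$ in turn and then releases a policy. Let $\mathcal M_{-t}(U)$ consist of that policy and the actions given to all users except $u_t$.

**Definition 1** ([VBKW20]). The agent is *$\varepsilon$-JDP* if, for every $t$, all $U,U'$ that differ only in user $t$, and every event $E$,
$$\Pr[\mathcal M_{-t}(U)\in E]\le e^\varepsilon\Pr[\mathcal M_{-t}(U')\in E].$$

Neither $N_\alpha$ nor the regret involves the released policy. Our agents release a fixed one, and the example of lines shows that they cannot release a good one in general. Our lower bounds use only the actions.

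### 2.3 Counting Policies

For $V\subseteq\Pi$ let $V_{x,a}=\{\pi\in V:\pi(x)=a\}$. If $V$ is finite, then $|V|=\sum_a|V_{x,a}|$. A Littlestone class has a substitute for cardinality that almost satisfies this identity.

**Lemma 1.** There is a function $\phi$ on subsets of $\Pi$ with $\phi(\emptyset)=0$ and $1\le\phi(V)\le e^\Lambda$ for $V\neq\emptyset$, such that for every $V$ and every point $x$,
$$\phi(V)\le\sum_a\phi(V_{x,a})\le e^\eta\phi(V).\tag{1}$$

*Proof.* Consider a finite decision tree that queries a policy at points and branches on the action. Sum $e^{-\eta\cdot\mathrm{depth}}$ over the leaves reached by at least one member of $V$. Let $\phi(V)$ be the supremum of this sum over all trees. The tree with a single leaf gives $\phi(V)\ge1$ for $V\ne\emptyset$.

For the upper bound, walk down a tree at random. Follow the online predictor with probability $e^{-\eta}$, and otherwise take a uniformly random other edge. Each other edge has probability at least $e^{-\eta}\eta/A$. A leaf of depth $n$ reached by a member of $\Pi$ therefore has probability at least $e^{-\eta n}(\eta/A)^{HL}$. These probabilities sum to at most one, so $\phi(V)\le e^\Lambda$.

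The left inequality in (1) holds because a leaf reached from $V$ is reached from some $V_{x,a}$. For the right inequality, attach nearly optimal trees for the sets $V_{x,a}$ below a root that queries $x$. ∎

The function $\phi$ is a discounted relative of the contextual Shtarkov sum [LAR24], and its upper bound follows the expert-counting argument of [BPS09].

We often iterate (1). If at most $m$ adaptive queries split $V$ into cells, the values of $\phi$ on the cells sum to $e^{\pm\eta m}\phi(V)$. The same holds for a product $\prod_j\phi(V_j)$ when each query splits one factor.

A *lazy policy* stores a nonempty set $V$. Queried at $x$, it answers $a$ with probability proportional to $\phi(V_{x,a})$ and replaces $V$ by $V_{x,a}$. By (1), a sequence of $m$ answers to adaptive queries that leads from $V$ to $V'$ has probability
$$e^{\pm\eta m}\,\phi(V')/\phi(V).\tag{2}$$
The order of the queries has essentially disappeared from this expression.

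## 3 The `LazyCover` Algorithm

### 3.1 Private Selection

Our agents are *batched*, in the following sense. They process consecutive batches of users and hold lazy policies created at the ends of earlier batches. For each user they toss fresh coins, including a flag $F_i$ that equals $1$ with probability $q$. They query every lazy policy at every point the user visits.

The user's actions depend only on these coins and answers, on the user's own history, and on the user's position in the batch. The coins, answers and trajectory form the user's *record*.

A batch of $n$ users ends with a call to `Select`, which creates a tuple of lazy policies. Its length $J$ comes from an allowed subset of $\{0,\dots,T\}$. The design of each batch may depend on the past only through the lengths selected so far.

The *pattern* of $f\in\Pi^J$ consists of $J$ and $y=(y_1,\dots,y_n)$, where $y_i$ lists the values of the $J$ policies at the points user $i$ visited. Let $V_j(y)$ be the set of policies that agree with the $j$-th component of $y$. Put $\mathrm{dist}(y,y')=\#\{i:y_i\ne y_i'\}$ and
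$$w(y)=\prod_{j\le J}\phi(V_j(y)),\qquad Z(y)=\sum_{y'}w(y')e^{-\theta\,\mathrm{dist}(y,y')},$$
where the sum is over patterns of the same length.

> **`Select`$(S)$.** Draw a pattern $y$ of any allowed length with probability proportional to $\dfrac{w(y)}{Z(y)}e^{S(y)}$. Return lazy policies initialized with $V_1(y),\dots,V_J(y)$.

The score $S$ depends on the records of the batch and must be *admissible*. This means that for some $\tau\le1$ with $q\tau\le\theta$, and for every $i$,
$$|S(y)-S^{-i}(y_{-i})|\le\tau F_i,$$
where $S^{-i}$ depends only on the other records. In our uses, $S^{-i}$ omits user $i$'s term from a sum.

`Select` is an exponential mechanism [MT07]. Dividing by $Z$ gives a small neighborhood of every policy substantial weight, and this keeps $L$ out of the statistical term. A similar separation of costs was obtained by relabeling in [BNS15].

### 3.2 Learning from a Fixed Explorer

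An *explorer* $p$ is a randomized rule, and $p(z)$ is the probability that it takes path $z$ of the current user. Let $\psi$ map policies to rules. Suppose that $p(z)\ge1/K$ whenever $z$ is the path of some $\psi(\pi)$. The next routine uses trajectory importance sampling [KMN99].

> **`Best`$(p,\psi,\alpha)$.** Run $p$ on $n=\lceil CK(D/\alpha^2+(D+\Lambda)/(\varepsilon\alpha))\rceil$ users, with $q=1$. For an observed path $z$ with total reward $r$, let $g_\pi=r\,\mathbf 1\{\psi(\pi)\text{ follows }z\}/p(z)$. Obtain $\hat\pi$ from `Select` with $J=1$ and $S=\frac\theta K\sum_{\text{users}}g_\pi$. Return $\psi(\hat\pi)$.

Since $g_\pi\in[0,K]$, the score is admissible with $\tau=\theta$. Our *PAC agent* calls `Best` with uniformly random actions, the identity map and accuracy $\alpha/2$. It then follows the result.

### 3.3 Making Exploration Cheap

Low regret requires an explorer that earns a high reward and still visits the paths of the best policy. Non-private algorithms mix many nearly optimal policies [DHK+11], but selecting these one at a time would be too costly in privacy. We stitch pieces of policies together instead.

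A *cover* $\Gamma$ is a list of rules. For a given user, an action prefix is *covered* if some member follows it. The first such member is the prefix's *default*.

A rule $\sigma$ *leaves* $\Gamma$ at step $h$ if its shortest uncovered prefix has length $h$. The rule $\Gamma[\sigma]$ follows $\sigma$ until it is about to leave, and follows the default from then on. The explorer $p_\Gamma$ is $\Gamma[\sigma]$ for a uniformly random action sequence $\sigma$. It takes each covered path with probability at least $1/K$.

To *add $\sigma$ at step $h$*, append the rule that acts as $\Gamma[\sigma]$, except that it continues with $\sigma$ if $\sigma$ leaves at step $h$. The definitions give two properties.

- **(P1)** On users for whom $\sigma$ leaves at step $h$, the explorer moves probability $A^{-h}$ from the path of $\Gamma[\sigma]$ to the new path of $\sigma$. On other users it is unchanged.
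- **(P2)** No prefix shorter than $h$ becomes covered, and no existing default changes.

Fix $\Gamma,\psi,h$. For $f=(\pi_1,\dots,\pi_J)$, let $\Gamma+f$ be the result of adding $\psi(\pi_1),\dots,\psi(\pi_J)$ in turn at step $h$. Define
$$m(f)=\mathbb E[\text{number of new paths}],\qquad v(f)=A^h\big(\rho(p_{\Gamma+f})-\rho(p_\Gamma)\big).$$
Both quantities are additive over successive additions, and $|v|\le m\le A^h$.

Let $R=\lceil\log_2T\rceil+1$. Given a bonus $b$ and an accuracy $\delta$, put $\xi=b/(9R)$. For $k\le R$, define a size and an objective by
$$c(f)=\xi\,m(f)+\delta J,\qquad G_k(f)=v(f)+b\,m(f)-8k\,c(f).$$
Let $\bar D=D$ if $H=1$, and $\bar D=D+\Lambda$ otherwise.

> **`Grow`.** Let $n_0=CK\bar D/(\xi\delta)$, $\ n=\lceil n_0+CK(D+\Lambda)/(\varepsilon\delta)\rceil$ and $q=n_0/n$. Among $n$ users, those not flagged follow the incumbent $\sigma_0$, and those flagged follow $\bar p=(p+p_\Gamma)/2$. For a flagged user with path $z$ and total reward $r$, let
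> $$g^1_f=\frac{\mathbf 1\{z\text{ is new in }\Gamma+f\}}{\bar p(z)},\qquad g^2_f=r\,g^1_f,\qquad g^3_f=\frac{rA^h\,(p_\Gamma(z)-p_{\Gamma+f}(z))_+}{\bar p(z)} .$$
> Define $\hat G_k$ from $G_k$ by substituting $\frac1{n_0}\sum g_f^1$ for $m$ and $\frac1{n_0}\sum(g_f^2-g_f^3)$ for $v$, summing over flagged users. Return `Select`$(4\bar D\hat G_k/\delta)$, allowing all lengths $0,\dots,T$.

Each $g^j_f$ lies in $[0,2K]$, and the coefficient $b-8k\xi$ of $m$ lies in $[0,1]$. So the score is admissible with $\tau=16K\bar D/(\delta n_0)$.

> **Algorithm `LazyCover`** (stopped after $T$ episodes)
>
> Let $\sigma_0$ be any fixed policy. For $\Delta=\frac12,\frac14,\dots$:
>
> 1. Set $\delta=\Delta/(100HR^2)$. Let $p$ play uniformly at random and let $\psi$ be the identity.
> 2. For $b=\frac12,\frac14,\dots,\Delta$:
>    - Set $\Gamma=(\sigma_0)$.
>    - For $h=1,\dots,H$, and within it for $k=1,\dots,R$, set $\Gamma\leftarrow\Gamma+{}$`Grow`.
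>    - Set $p\leftarrow p_\Gamma$ and $\psi\leftarrow\Gamma[\psi(\cdot)]$.
> 3. Set $\sigma_0\leftarrow{}$`Best`$(p,\psi,\Delta/2)$.

By induction, each rule built here chooses its next action from the values of the underlying policies at points already visited. Hence the rules can be run with lazy policies. For the same reason, all path probabilities and scores above are computable from records and patterns.

## 4 Privacy Analysis

**Theorem 2.** Every batched agent with admissible scores is $\varepsilon$-JDP. In particular, so are the PAC agent and `LazyCover`.

The billboard lemma does not apply, because a lazy policy stores the states at which it was queried. We show instead that summing over one user's hidden answers removes that user's influence.

*Proof.* Fix $U$ and $t$. The *transcript* consists of all records and selected patterns. The *view* omits the record of user $t$ and the coordinate $y_t$, and it determines $\mathcal M_{-t}(U)$.

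We compare with a reference run in which slot $t$ is empty and its batch uses the score $S^{-t}$. This run does not depend on $u_t$. We mark its quantities with a minus sign.

There are at most $T^2$ lazy policies and $W^3$ queries. Put $\zeta=\eta W^3\le\varepsilon/64$. Apply (2) to every lazy policy. Its denominator cancels its factor in $w(y)$, so a transcript has probability
$$e^{\pm\zeta}\;\Pr[\text{coins}]\prod_{\text{selections}}\frac{e^{S(y)}}{Z(y)\,\mathcal N}\prod_{\text{lazy policies}}\phi(V^{\mathrm{end}}).\tag{3}$$
Here $\mathcal N$ is the normalizer of `Select`, and $V^{\mathrm{end}}$ is the set stored at the end of the run. The reference run satisfies the same formula.

Fix the view and the coins of user $t$. In the first product of (3), only the factor for that user's batch depends on the rest of the transcript. By (1), $\sum_{y_t}w(y)=e^{\pm\zeta}w^-(y_{-t})$. Deleting a coordinate changes distances by at most one. Therefore
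$$Z(y)=e^{\pm(\theta+\zeta)}Z^-(y_{-t}),\qquad\mathcal N=e^{\pm(\tau F_t+\theta+2\zeta)}\mathcal N^- .$$
So this factor is within $e^{\pm(2\tau F_t+2\theta+3\zeta)}$ of its reference value.

It remains to sum the second product over the answers given to user $t$ and over $y_t$. These are the outcomes of at most $W^3$ adaptive queries, each of which splits one factor. Each set $V^{\mathrm{end}}$ is an intersection of constraints, so we may impose the constraints of user $t$ last. By (1), the sum is within $e^{\pm\zeta}$ of the reference product.

Finally, average over the coins. We have $\mathbb Ee^{2\tau F_t}\le e^{7q\tau}\le e^{7\theta}$, and Jensen's inequality gives $\mathbb Ee^{-2\tau F_t}\ge e^{-2\theta}$. For every $u_t$, the probability of the view thus lies between $e^{-4\theta-6\zeta}$ and $e^{9\theta+6\zeta}$ times its reference probability. Since $13\theta+12\zeta\le\varepsilon$, the theorem follows. ∎

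## 5 PAC and Regret Analysis

The first two guarantees hold for every distribution of users. They need neither the Markov property nor an optimal policy in $\Pi$.

**Theorem 3 (PAC guarantee).** With probability at least $1-1/T$, the PAC agent satisfies
$$N_\alpha=\tilde O\left(A^H\left(\frac d{\alpha^2}+\frac L{\varepsilon\alpha}\right)\right).$$

The first term is the non-private rate. Both $\varepsilon$ and $L$ appear only in the term of order $1/\alpha$.

**Theorem 4 (Regret bound).** Let $\bar d=d$ if $H=1$, and $\bar d=L$ otherwise. Then `LazyCover` satisfies
$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\left(\sqrt{A^H\bar d\,T}+\frac{A^HL}\varepsilon\right).$$

The case $H=1$ is better because users who do not explore still reveal every point that matters. For the class of all tabular policies, $d=L=|\mathcal S|$, so the privacy term is linear in the number of states.

The factor $A^H$ comes from exploration, and the usual structural assumption removes it from the PAC bound. Let $\mathcal F$ be a class of maps $f=(\pi_f,V_f)$ from points to $\mathcal A\times\{0,\frac1T,\dots,1\}$, and let $\Pi=\{\pi_f:f\in\mathcal F\}$. With $V_g(\cdot,H+1)=0$, define
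$$\mathcal E_h(f,g)=\mathbb E\big[V_g(s_h,h)-r_h-V_g(s_{h+1},h+1)\big],$$
where $\pi_f$ acts before step $h$ and $\pi_g$ acts at step $h$. We say the *Bellman rank* [JKA+17] is at most $M$ if $\mathcal E_h(f,g)=\langle X_h(f),Y_h(g)\rangle$ for unknown vectors in $\mathbb R^M$ of norm at most $T$.

**Theorem 5 (Polynomial dependence on the horizon).** Let $d,L$ be the dimensions of $\mathcal F$. Suppose the Bellman rank is at most $M$, and that some $f^*\in\mathcal F$ consists of an optimal policy and its value function up to error $1/T$. Then some $\varepsilon$-JDP agent satisfies, with probability at least $1-1/T$,
$$N_\alpha\le\mathrm{poly}(M,A,H,\log T)\left(\frac d{\alpha^2}+\frac L{\varepsilon\alpha}\right).$$

**Proof sketch.** On i.i.d. users, a lazy policy is statistically indistinguishable from a fixed random member of $\Pi$. We may therefore condition on earlier selections as usual.

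For each policy it selects, `Select` loses $O(D)$ in score and may mislabel $\Lambda/\theta$ users. Together with uniform convergence, this gives the PAC bounds.

For regret, one call to `Grow` errs in proportion to the size of what it adds, which may be large. Raising the penalty with $k$ forces successive additions to shrink geometrically. After $R$ calls, adding any one further policy would gain almost nothing, so restricting the best policy to the cover loses almost nothing. The bonus bounds the explorer's loss by $O(Hb)$, and each cover supplies the data for building the next at half the bonus.

Complete proofs are in Appendices A and B.

## 6 Lower Bounds

**Theorem 6 (PAC and regret lower bounds).** Fix $\varepsilon_0<\ln2$. There is $c_0>0$, depending only on $\varepsilon_0$, with the following property. For every class $\Pi$, every $\varepsilon\le\varepsilon_0$, every $\alpha\le c_0$ and every $\varepsilon$-JDP agent, each of the bounds
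$$\mathbb EN_\alpha\ge c_0\min\left\{T,\ \frac d{\alpha^2}+\frac L{\varepsilon\alpha}\right\},\qquad\mathbb E\,\mathrm{Regret}(T)\ge c_0\min\left\{T,\ \sqrt{dT}+\frac L\varepsilon\right\}$$
holds on some MDP for which $\Pi$ contains an optimal policy.

In particular, $L=\infty$ forces linear regret whenever $\varepsilon<\ln 2$. This fails for large $\varepsilon$.

**Theorem 7.** Let $H=1$ and $A=2$, and let $\Pi$ be the thresholds on $\mathbb Q$, so that $d=1$ and $L=\infty$. For an absolute constant $\varepsilon_1$, some $\varepsilon_1$-JDP agent has expected regret $\tilde O(T^{2/3})$.

Thus learnability under JDP depends on the value of $\varepsilon$. In ordinary private learning, subsampling rules out such a dependence. Theorem 7 is proved in Appendix C, and Theorem 6 rests on the next lemma.

**Lemma 8.** There is $c>0$, depending only on $\varepsilon_0$, with the following property. Let $\varepsilon\le\varepsilon_0$, $\ 0<G\le1/2$, and
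$$n\le\min\{T,\ c\max\{d/G^2,\ L/(\varepsilon G)\}\}.$$
For every $\varepsilon$-JDP agent there is an MDP in which $\Pi$ contains an optimal policy, every rule is $G$-optimal, and the first $n$ episodes have expected regret at least $cGn$.

*Proof.* Replace an infinite dimension by a sufficiently large integer. We use only the step $h$ that attains the relevant dimension. All other steps have a fixed state and zero reward.

*The statistical term.* This is Assouad's argument. Draw the state uniformly from $d$ shattered states. At each state, one of its two actions is chosen at random to be good. Rewards are Bernoulli, with mean $(1+G)/2$ for the good action and $(1-G)/2$ for all others.

The laws of the history under the two choices at one state have KL divergence at most $3nG^2/d$. For $n\le d/(6G^2)$, Pinsker's inequality shows that each action is wrong with probability at least $1/4$. The regret is then at least $Gn/4$.

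*The privacy term.* Choose $\gamma\in(0,1/2]$ so small that
$$c_1:=\frac{(1-\gamma)^2\ln\frac2{1+\gamma}-\varepsilon_0}{\ln(1/\gamma)}>0 .$$
Assume $\mu:=nG/L\le\gamma\varepsilon_0/\varepsilon$. Draw a uniformly random path $\omega\in\{0,1\}^L$ in a Littlestone tree. The states on it are distinct. Its $j$-th state depends only on $\omega_{<j}$, and $\omega_j$ selects the *right* action there.

A user has *level* $j$ with probability $G/L$ for each $j\in[L]$, and then shows the $j$-th state. With probability $\gamma$, such a user gives reward $1$ for the right action and $0$ otherwise. With probability $1-\gamma$ the user is *silent* and always gives reward $0$. Users without a level are *blank*: they show the root and give reward $0$. This defines an MDP with optimal value $\gamma G$, attained in $\Pi$.

Condition on the levels of the first $n$ users and on which of them are silent. Let $n_j$ count the users of level $j$, and let $s_j$ count the silent ones. Put $I=\{j:s_j\ge1\}$. For each $j\in I$, pick a uniformly random silent user of level $j$ as its *representative*, and let $E_j$ indicate that this user receives a wrong action. Put $E_j=0$ for $j\notin I$.

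Let $U^{(j)}$ be the input with all users of levels above $j$ made blank, and define
$$\Psi_j=\mathbb E\big[\gamma^{E_1+\dots+E_j}\big]\quad\text{on input }U^{(j)} .$$
The expectation is over $\omega$ and the agent's coins. For $j\in I$ we pass from $U^{(j)}$ to $U^{(j-1)}$ in three steps.

1. Make the $n_j-1$ non-representatives of level $j$ blank, one at a time. Their actions do not occur in the integrand, so by JDP this costs a factor of at most $e^{\varepsilon(n_j-1)}$.
2. The input and $E_1,\dots,E_{j-1}$ no longer depend on $\omega_j$. Averaging over $\omega_j$ replaces $\gamma^{E_j}$ by at most $(1+\gamma)/2$.
3. The representative's action has now left the integrand. Make that user blank, at a cost of at most $e^\varepsilon$.

Hence $\Psi_j\le e^{\varepsilon n_j}\frac{1+\gamma}2\Psi_{j-1}$. For $j\notin I$, JDP gives $\Psi_j\le e^{\varepsilon n_j}\Psi_{j-1}$. Since $\Psi_0=1$, Jensen's inequality yields, on the true input,
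$$\ln(1/\gamma)\;\mathbb E\sum_jE_j\ \ge\ |I|\ln\frac2{1+\gamma}-\varepsilon\sum_jn_j .$$

Now remove the conditioning and put $\bar\mu=\min\{\mu,\gamma\}$. We have
$$\mathbb E|I|\ge L(1-e^{-(1-\gamma)\bar\mu})\ge(1-\gamma)^2L\bar\mu,\qquad\varepsilon\,\mathbb E\sum_jn_j=\varepsilon L\mu\le\varepsilon_0L\bar\mu.$$
Therefore $\mathbb E\sum_jE_j\ge c_1L\bar\mu$.

The expected number of silent users who receive a wrong action is $\mathbb E\sum_js_jE_j$. This is at least $c_1L\bar\mu$. By the Chernoff bound $\Pr[s_j<\mu/4]\le e^{-\mu/16}$, it is also at least $\frac\mu4L(c_1\bar\mu-e^{-\mu/16})$. Using the first bound for $\mu$ below a suitable constant and the second above it gives $\Omega(L\mu)=\Omega(Gn)$.

A user's action at step $h$ is independent of whether that user is silent, given the level. So the expected regret is $\gamma/(1-\gamma)$ times this number. Some fixed $\omega$ attains at least the average. ∎

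*Proof of Theorem 6.* For the PAC bound, take $G=2\alpha/c$ and the largest permitted $n$. The first $n$ episodes have regret at most $\alpha n+GN_\alpha$, so $\mathbb EN_\alpha\ge cn/2$.

For regret, apply the lemma once with $n=T$ and $G=\min\{1/2,\sqrt{cd/T}\}$, and once with $G=1/2$ and the largest permitted $n$. Later episodes contribute nonnegative regret. Take the worse of the two instances. ∎

## 7 Conclusion

For small $\varepsilon$, the cost of pure joint privacy is set by the Littlestone dimension of the policy class. It can be arbitrarily smaller than the cost of publishing a policy, so the billboard method does not capture all that JDP permits.

Several questions remain. For $H\ge2$, the leading regret term lies between $\sqrt{dT}$ and $\sqrt{LT}$, and we have not optimized the dependence of the privacy terms on $A$ and $H$. We also do not know whether every class with finite $d$ becomes learnable at some constant $\varepsilon$, or whether the transition for thresholds occurs exactly at $\ln2$.

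## A Proofs of the PAC and Regret Guarantees

### A.1 Error Bounds

We use the following consequence of Haussler's relative deviation inequality [Hau92]. Suppose a class of $[0,B]$-valued functions has at most $N$ restrictions to any $2n$ arguments, and let $0<\lambda\le1$. Then with probability at least $1-\beta$, the empirical mean $\hat{\mathbb E}$ over $n$ i.i.d. arguments satisfies
$$|\hat{\mathbb E}g-\mathbb Eg|\le\lambda\,\mathbb Eg+O\left(\frac{B\ln(4N/\beta)}{\lambda n}\right)\quad\text{for all }g\text{ in the class}.\tag{4}$$
Our arguments are users together with their coins. For functions indexed by $\Pi^J$ we take $N=e^{JD}$ and $\beta=e^{-D}$, so the logarithm is $O(D(J+1))$.

**Lemma 9 (Selection).** With probability at least $1-(T+1)e^{-D}$, the output $\hat y$ of `Select`, of length $\hat J$, satisfies both statements below for every pattern $y$ of an allowed length $J$.

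(a) Some pattern $\tilde y$ of length $J$ has $\mathrm{dist}(y,\tilde y)\le J\Lambda/\theta$ and $S(\hat y)\ge S(\tilde y)-D(\hat J+J+1)$.

(b) $S(\hat y)\ge S(y)-(D+\Lambda)(\hat J+J+1)$.

*Proof.* There are at most $e^{JD}$ patterns of length $J$, and $w\le Z$. Summing over patterns shows that, except with probability $(T+1)e^{-D}$,
$$S(\hat y)\ge\ln\mathcal N-D(\hat J+1).$$
Since $w(y)/Z(y)\ge e^{-J(D+\Lambda)}$, we have $\ln\mathcal N\ge S(y)-J(D+\Lambda)$. This proves (b).

For (a), let $\tilde y$ maximize $w(y')e^{-\theta\,\mathrm{dist}(y',y)}$ over $y'$. The maximum is at least $w(y)\ge1$, and $w\le e^{J\Lambda}$, which gives the distance bound. By the triangle inequality and maximality, every $y'$ satisfies
$$w(y')e^{-\theta\,\mathrm{dist}(y',\tilde y)}\le w(y')e^{-\theta\,\mathrm{dist}(y',y)}e^{\theta\,\mathrm{dist}(\tilde y,y)}\le w(\tilde y).$$
Thus $Z(\tilde y)\le e^{JD}w(\tilde y)$, and $\ln\mathcal N\ge S(\tilde y)-JD$. ∎

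### A.2 Freezing the Lazy Policies

**Lemma 10.** Fix a distribution of users. For each nonempty $V\subseteq\Pi$ there is a distribution $\nu_V$ on $V$ with the following property. Replacing each lazy policy, when it is created with set $V$, by an independent draw from $\nu_V$ changes the law of the transcript by $O(W^{-16})$ in total variation.

*Proof.* We replace the at most $T^2$ lazy policies one at a time, and show that each replacement costs $O(W^{-18})$. Condition on the run up to the creation of the policy. Let $B$ be the block of future users, padded with fresh ones to length $T$.

For a list of blocks, let $\mu$ be the distribution on restrictions of $V$ to all their points that gives each cell probability proportional to $\phi$. By (1) and (2), answering queries from a restriction drawn from $\mu_B$ simulates the lazy policy up to a factor $e^{\pm2\eta W}$.

Let $m=W^{20}$. Draw i.i.d. blocks $B_1,\dots,B_{2m}$ with $B_{2m}=B$, and draw $y$ from $\mu$ on all of them. Let $\pi\in V$ be chosen by a fixed convention to agree with $y$ on the first $m$ blocks, using only those blocks and their labels.

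Given all blocks, (1) shows that the restriction of $y$ to any sublist has law within $e^{\pm2\eta mW}$ of $\mu$ for that sublist. This has two consequences, each up to total variation $O(W^{-18})$.

- The restriction of $y$ to $B$ has law $\mu_B$.
- The policy $\pi$ is independent of $B$. Its law $\nu_V$ is obtained by applying the same convention to a draw from $\mu_{B_1,\dots,B_m}$.

It remains to compare $\pi$ with $y$ on $B$. Given $y$ and the multiset of blocks, the order of the blocks is uniform. A fixed restriction that differs from $y$ on at least $k$ blocks agrees with it on the first $m$ with probability at most $2^{-k}$. There are at most $e^D$ restrictions, so $\pi$ differs from $y$ on $O(D)$ blocks in expectation. By symmetry of the last $m$ blocks, it differs on $B$ with probability $O(D/m)=O(W^{-18})$. ∎

We call the modified run *frozen*. In it, every selection is a tuple of members of $\Pi$ with the selected pattern, and later users are independent of that tuple. Unless stated otherwise, we now work in the frozen run, on the event that all applications of (4) and Lemma 9 succeed. This event fails with probability $O(W^{-16})$.

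### A.3 Proof of Theorem 3

**Lemma 11.** `Best`$(p,\psi,\alpha)$ returns a rule of value at least $\sup_{\pi\in\Pi}\rho(\psi(\pi))-\alpha$.

*Proof.* We have $\mathbb Eg_\pi=\rho(\psi(\pi))\le1$. By (4) with $\lambda=\alpha/8$, every empirical mean is within $\alpha/4$ of its expectation.

Changing one coordinate of a pattern changes $S$ by at most $\theta$. So Lemma 9(a) gives $S(\hat y)\ge\max S-\Lambda-3D$. The loss in empirical mean is at most $K(\Lambda+3D)/(\theta n)\le\alpha/2$. ∎

After its one batch, the frozen PAC agent therefore follows an $\alpha/2$-optimal policy. To return to the real agent, fix a later episode $t$ with total reward $r$. Let $\mathcal B$ be the set of memories for which the real agent has $\rho^*-\rho_t>\alpha$, and consider
$$\mathbb E[\mathbf 1_{\mathcal B}\,(\rho^*-\alpha/2-r)].$$
In the real run this is at least $\alpha\Pr[\mathcal B]/2$. In the frozen run it is at most the failure probability. Lemma 10 gives $\Pr[\mathcal B]=O(W^{-16}/\alpha)$. By a union bound over $t$, with probability at least $1-1/T$ only episodes of the initial batch count toward $N_\alpha$. ∎

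### A.4 Proof of Theorem 4

**Lemma 12.** The output $\hat f$ of `Grow` satisfies, for every tuple $f$ of length at most $T$,
$$G_k(\hat f)\ge G_k(f)-c(\hat f)-c(f)-\delta .$$

*Proof.* By (P1), a flagged user has $\mathbb Eg^1_f=m(f)$ and $\mathbb E(g_f^2-g_f^3)=v(f)$, and all three means are at most $m(f)$. Apply (4) to each $F_ig_f^j$ with $\lambda=\xi/12$, and divide by $q$. By the choice of $n_0$, each of the three estimates has error at most $(\xi m(f)+\delta(J+1))/12$. Hence
$$|\hat G_k(f)-G_k(f)|\le(c(f)+\delta)/4.$$
Combining this with Lemma 9 gives
$$G_k(\hat f)\ge G_k(\tilde f)-\tfrac12\big(c(\hat f)+c(\tilde f)\big)-\tfrac34\delta.\tag{5}$$
If $H\ge2$, part (b) of that lemma lets us take $\tilde f=f$, and we are done.

If $H=1$, part (a) gives a tuple $\tilde f$ of length $J$ that differs from $f$ on at most $J\Lambda/\theta$ of the $n$ users. We may assume $J\ge1$. Each user has a single point, which is observed whether or not the user is flagged. Apply (4) with $\lambda=1/2$ to disagreement indicators of pairs of tuples. It shows that $f$ and $\tilde f$ differ on a fresh user with probability at most
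$$2J\Lambda/(\theta n)+O(JD/n)\le\delta J/(8K).$$
So $m$ and $v$ each differ by at most $\delta J/8$ between the two tuples. Substituting in (5) and using $\delta J\le c(f)$ proves the claim. ∎

**Lemma 13.** While a cover with bonus $b$ is being built, $\rho(p_\Gamma)\ge\rho(\sigma_0)-2Hb$. Once it is complete, every $\pi\in\Pi$ satisfies
$$\rho(\Gamma[\psi(\pi)])\ge\rho(\psi(\pi))-12HR\delta .$$

*Proof.* Fix $h$ and write $u=v+bm$. Let $f_k$ be the output of call $k$, with values $u_k$ and $c_k$. Lemma 12 with the empty tuple gives
$$u_k\ge(8k-1)c_k-\delta.\tag{6}$$
In particular, $v(f_k)\ge-b\,m(f_k)-\delta$. At most $A^h$ paths are added at step $h$ in total. So during step $h$ the explorer's value falls by at most $b+R\delta\le2b$. Summing over $h$ proves the first statement.

A completed batch has $K/\delta\le n\le T$. Since $u_k\le2K$, inequality (6) gives $c_k\le T\delta/2$. Thus $f_k$ has length at most $T/2$.

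Let $f'$ be any tuple of length at most $T/2$, with values $u',c'$ measured after $f_k$ has been added. Apply Lemma 12 for call $k$ to the concatenation $(f_k,f')$. By additivity,
$$u'\le(8k+1)c'+2c_k+\delta.\tag{7}$$
Take $f'=f_{k+1}$ and compare with (6) for $k+1$. This yields $c_{k+1}\le(c_k+\delta)/3$, and hence $c_R\le\delta$.

Now take $k=R$ and $f'=(\pi)$ in (7). Because $(8R+1)\xi\le b$, we obtain $v(f')\le(8R+4)\delta$. With $\sigma=\psi(\pi)$, property (P1) turns this into
$$\mathbb E\big[\mathbf 1\{\sigma\text{ leaves }\Gamma\text{ at step }h\}\,(r(\sigma)-r(\Gamma[\sigma]))\big]\le12R\delta .$$
By (P2), additions at later steps do not change the left side. Summing over $h$ proves the second statement. ∎

We can now bound the regret. Call each iteration of the outer loop an *epoch*. In a completed epoch, the batches with $b=\Delta$ have at least $K\bar D/\Delta^2$ users. So every epoch after the first has
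$$1/\Delta\le2\sqrt{T/(K\bar D)}.\tag{8}$$
In particular, there are at most $R$ epochs, each with at most $R$ covers.

By Lemma 13, the covers of an epoch reduce $\sup_\pi\rho(\psi(\pi))$ from $\rho^*$ by at most $12HR^2\delta\le\Delta/2$. By Lemma 11, the new incumbent is $\Delta$-optimal. Every epoch therefore starts with a $2\Delta$-optimal incumbent, the first one trivially.

In a call to `Grow`, both $p$ and $p_\Gamma$ have value at least $\rho(\sigma_0)-4Hb$. This also holds for the initial uniform explorer, where $b=1/2$. The call, complete or not, has expected regret at most
$$2\Delta n+4Hb\,n_0=\tilde O\big(K\bar D/\Delta+K(D+\Lambda)/\varepsilon\big).$$
The explorer used by `Best` is $O(H\Delta)$-optimal, so its batch obeys the same bound.

There are $O(HR^3)$ batches. Using (8) and $d\le L$, the frozen run has expected regret $\tilde O(\sqrt{K\bar dT}+KL/\varepsilon)$. The failure event and Lemma 10 add $O(1)$. ∎

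## B Proof of Theorem 5

We run a penalized form of the algorithms of [JKA+17, DKL+21]. Theorem 2 and Lemmas 1, 9 and 10 apply to $\mathcal F$, with $A(T+1)$ labels in place of $A$ when counting restrictions and defining $\Lambda$.

Put $k_0=\lceil8HM\log_2T\rceil+1$ and $\kappa=H\sqrt{k_0}$. We may assume $T\ge\max\{k_0,32\kappa/\alpha\}$, since the claim is trivial otherwise. In round $k\le k_0$, we select $f_k$ to nearly maximize
$$\Phi_k(g)=\mathbb EV_g(s_1,1)-\kappa\max_{j<k,\,h}|\mathcal E_h(f_j,g)|,$$
where an empty maximum is zero.

The batch contains one group of $n$ users for the first term and one for each pair $(j,h)$. Group $(j,h)$ follows $\pi_{f_j}$ before step $h$ and acts uniformly from then on. By (4), importance weighting at step $h$ gives an estimate $\hat\Phi_k$ with uniform error $O(\kappa A\sqrt{D/n})$.

Changing or omitting one user's term changes $\hat\Phi_k$ by at most $3\kappa A/n$. Call `Select` with $J=1$, $q=1$ and the admissible score $\theta n\hat\Phi_k/(3\kappa A)$. As in Lemma 11, a group size
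$$n=O\big(\kappa^2A^2D/\alpha^2+\kappa A(D+\Lambda)/(\varepsilon\alpha)\big)$$
ensures
$$\Phi_k(f_k)\ge\Phi_k(f^*)-\alpha/8\ge\rho^*-\alpha/8-3\kappa/T .$$

Let $\Sigma_{k,h}=T^{-4}I+\sum_{j<k}X_h(f_j)X_h(f_j)^\top$, whose eigenvalues lie in $[T^{-4},T^4]$. Its determinant at least doubles whenever $\|X_h(f_k)\|_{\Sigma_{k,h}^{-1}}>1$. For each $h$ this happens at most $8M\log_2T$ times, so in some round $k$ it happens for no $h$. In that round,
$$|\mathcal E_h(f_k,f_k)|\le\|Y_h(f_k)\|_{\Sigma_{k,h}}\le\sqrt{k_0}\max_{j<k}|\mathcal E_h(f_j,f_k)|+1/T .$$
Telescoping along the episode gives
$$\rho(\pi_{f_k})=\mathbb EV_{f_k}(s_1,1)-\sum_h\mathcal E_h(f_k,f_k)\ge\Phi_k(f_k)-H/T\ge\rho^*-\alpha/4 .$$

It remains to choose among the candidates. Run each on $O(D/\alpha^2+k_0(D+\Lambda)/(\varepsilon\alpha))$ fresh users. Call `Select` with lengths $J\in[k_0]$, scoring $J$ by $\theta$ times the total reward of candidate $J$, and keep only the selected length. By Hoeffding's inequality and Lemma 9(b), that candidate is $\alpha/2$-optimal. The agent follows it from then on, and the argument after Lemma 11 completes the proof. ∎

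## C Proof of Theorem 7

**The agent.** Thresholds have the form $\pi(s)=\mathbf 1\{s>x\}$. Use batches of sizes $n=1,2,4,\dots$. Each user explores with probability $n^{-1/3}$ and then receives a uniform action. At the end of a batch, draw a threshold labeling $y$ of its $n$ states with probability proportional to
$$\exp\Big(\sum_{\text{explorers}}r_i\mathbf 1\{a_i=y_i\}\Big).$$
Each user $i$ then leaves a *site* at position $s_i$, holding three tokens of color $y_i$. These replace all earlier tokens. The first batch has none.

A *request* at $s$ takes the nearest $0$-token at a position $\ge s$, or the nearest $1$-token at a position $\le s$. At most one kind is available, since all $0$-sites lie to the left of all $1$-sites. The request is *served* if it finds a token.

Each site $i$ first issues $g_i$ dummy requests at its own position. The $g_i$ are independent with law $P(k)\propto(k+1)^{-4}$ for $k\ge0$. Then each non-explorer of the next batch issues a request at its state. Its action is the token's color if it is served, and a fair coin otherwise.

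**Privacy.** We use two properties of requests.

1. *An extra token changes the fate of at most one later request, from unserved to served.* When a request takes the extra token, the other run either takes the next token or fails. In the first case the runs again differ by one token, and in the second they coincide. Consequently an extra token at most doubles the probability of any action sequence.
2. *Swapping consecutive requests does not change the remaining tokens.* Either the requests aim at different positions, or both orders remove their common target and the next token, if there is one. By counting removed tokens, a served request can be moved earlier without changing who is served.

We also use $P(k-1)\le16P(k)$ and $P*P\le32P$.

Compare with the run in which user $t$ is absent. Fix the other users' exploration coins, actions and labels. Only three factors in the probability of this view depend on user $t$.

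*Actions in that user's batch.* Let $Q(g)$ be their probability without user $t$, given the dummy counts. With user $t$ it is at least $Q(g)/2$, by property 1. By property 2, it equals $Q(g)$ or $Q(g+\mathbf e_k)$, where $k$ is the first site in the direction of the user's search. After averaging over $g$, the ratio lies in $[1/2,17]$.

*The labeling.* Each labeling of the other users has one or two extensions, each with a weight factor in $[1,e]$. Its probability changes by a factor of at most $2e$.

*Actions in the next batch.* Fix $y_t$ and process the dummies of site $t$ first. If $g_t=3$, the site has no effect. If $g_t<3$, it multiplies the probability by at most $8$. If $g_t>3$, its excess dummies pass to the next site in the search direction, if there is one. After averaging over the dummy counts, the ratio lies in $[P(3),40]$.

The probability of the view is therefore within absolute constant factors of a quantity that does not depend on $u_t$. This proves $\varepsilon_1$-JDP.

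**Regret.** Fix a threshold $x$ that realizes the selected labeling of a batch of size $n$. There are at most $n+1$ labelings, so the sampling step loses $O(\log T)$ in score with high probability. By (4), the threshold is $\tilde O(n^{-1/3})$-optimal. Served users of the next batch follow it.

Let $x'$ be the position of the rightmost $0$-token that is never taken, or $-\infty$ if there is none. Every unserved request at a position $\le x$ lies in $(x',x]$. Every token in this interval is taken by a request in it. So the number of unserved requests at positions $\le x$ is at most
$$(\text{new users}-2\cdot\text{sites})+(\text{dummies}-\text{sites}),$$
with all counts restricted to $(x',x]$.

The first term has expectation $O(\sqrt n)$ by the Dvoretzky–Kiefer–Wolfowitz inequality. So does the second, by Doob's maximal inequality, since $P$ has mean below one and finite variance. Color $1$ is symmetric.

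Including its explorers, the next batch has expected regret $\tilde O(n^{2/3})$. Summing over batches gives $\tilde O(T^{2/3})$. ∎
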